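# THE PRICE OF TRACKING THE RATE-OPTIMAL ALLOCATION FOR THE PROBABILITY OF GOOD SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper quantifies what an adaptive ranking-and-selection procedure loses by approaching the static allocation that is rate-optimal for the probability of good selection (PGS). We consider $k\ge3$ systems with independent normal outputs and known variances, and procedures whose limiting allocation retains a fraction $1-\varepsilon$ of the optimal static rate at every nondegenerate configuration. If such a procedure selects the best sample mean, its actual large-deviations rate is $O(\varepsilon)$ whenever two bad systems differ by at least the tolerance $\delta$. At these configurations, converging to the optimal allocation rules out exponential convergence of the PGS. For a common variance $\sigma^2$ and any selection rule, we prove that the worst-case actual rate is at most $\kappa_k\varepsilon\delta^2/\sigma^2$. The constant $\kappa_k$ is explicit, equals $1/(k-2)$ for $k\le13$, and is asymptotic to $1/(2k)$. We construct procedures showing that this bound is asymptotically exact both as $\varepsilon\to0$ and as $k\to\infty$.

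## 1 INTRODUCTION

This paper concerns fixed-budget ranking and selection (R&S) when any system whose mean is within a tolerance $\delta$ of the best is acceptable. The usual criterion, the probability of correct selection (PCS), is then replaced by the probability of good selection (PGS). Kim and Eckman (2024) derive the static allocation $\boldsymbol\alpha^{\rm pgs}$ that maximizes the large-deviations rate (LDR) of the PGS. They find that it can give good systems a sampling ratio of zero, and that a plug-in algorithm can be inconsistent as a result. Their remedy mixes in a fraction $\varepsilon$ of the PCS-optimal allocation $\boldsymbol\alpha^{\rm pcs}$. They suggest two further improvements, both aimed at converging to $\boldsymbol\alpha^{\rm pgs}$: driving $\varepsilon$ to zero, and extending the BOLD procedure of Chen and Ryzhov (2023).

We show how far such improvements can go. Call a procedure *$\varepsilon$-tracking* if its limiting allocation, evaluated as a static allocation, retains a fraction $1-\varepsilon$ of the optimal LDR. For $k\ge3$ normal systems with known variances, we obtain two main results on the rate at which its PGS actually converges.

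First, suppose that the procedure selects the best sample mean. Its actual rate is $O(\varepsilon)$ at every configuration in which two bad systems differ by at least $\delta$. If either suggested improvement converged to $\boldsymbol\alpha^{\rm pgs}$, its rate would be zero at all of these configurations.

Second, suppose that all variances equal $\sigma^2$, and allow any selection rule. The worst-case actual rate is at most $\kappa_k\varepsilon\delta^2/\sigma^2$, where

$$\kappa_k:=\min_{b\in\{1,\dots,k-2\}}\frac{\sqrt b+3}{2(\sqrt b+1)(k-1-b)}.\tag{1}$$

This bound is attainable up to a relative error of $O(\min\{k\varepsilon,k^{-1/3}\})$.

Earlier work on the gap between static and actual rates addresses the PCS. Wu and Zhou (2018) prove subexponential convergence for several plug-in procedures. Degenne (2023) and Goldberger (2026) give settings in which no procedure matches the optimal static rate everywhere. The closest work is that of Li and Wan (2026), who show that tracking a prescribed allocation forces a zero PCS rate exactly when a weighted Kullback–Leibler divergence has infimum zero. For $\boldsymbol\alpha^{\rm pcs}$ and normal outputs, this always happens with unknown variances, but with known variances it requires an exact tie between inferior systems. They also show that mixing with equal allocation restores a positive rate. For the PGS, we find that the zero-rate set has nonempty interior even with known variances, and we identify the sharp constant in the trade-off between the two rates.

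On the methodological side, we use the standard change-of-measure argument (Lai and Robbins 1985; Kaufmann et al. 2016). Theorem 5 is a quantitative PGS version of the criterion of Li and Wan (2026), and its value resembles the allocation game of Komiyama et al. (2022). Algorithm 1 uses the familiar device of guessing an answer and then verifying it, as in Karnin (2016).

Section 2 characterizes the best rate available to a tracking procedure. Section 3 gives conditions under which this rate vanishes with $\varepsilon$. Section 4 establishes the worst-case trade-off, and Section 5 concludes.

## 2 LARGE-DEVIATIONS ANALYSIS FOR TRACKING PROCEDURES

We first collect facts about static allocations and then turn to adaptive procedures.

### 2.1 Static Allocations

There are $k\ge3$ systems. All outputs are independent, and those of System $i$ are $N(\mu_i,\sigma_i^2)$. The positive variances and the tolerance $\delta>0$ are fixed and known, so a *configuration* is a mean vector. Smaller means are better. System $i$ is *good* under $\boldsymbol\mu$ if $\mu_i\le\min_h\mu_h+\delta$, and *bad* otherwise. Let $\mathcal M$ be the set of configurations having a bad system, let $\Delta^k$ be the probability simplex, and write

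$$K_i(\boldsymbol\lambda,\boldsymbol\mu):=\frac{(\lambda_i-\mu_i)^2}{2\sigma_i^2}.$$

For $\boldsymbol\mu\in\mathcal M$, the LDR of a static allocation $\boldsymbol\alpha$, followed by selection of the best sample mean, is

$$\mathrm{LDR}(\boldsymbol\alpha;\boldsymbol\mu)=\min\Big\{\sum_i\alpha_iK_i(\boldsymbol y,\boldsymbol\mu):\ \text{some system that is bad under }\boldsymbol\mu\text{ attains }\min_iy_i\Big\}.\tag{2}$$

This is the function $\mathrm{LDR}^{\rm pgs}$ of Kim and Eckman (2024). The constraint holds exactly when some bad System $j$ has $y_j\le y_i$ for all good $i$. Setting $x=y_j$ gives

$$\mathrm{LDR}(\boldsymbol\alpha;\boldsymbol\mu)=\min_{j\text{ bad}}\ \min_{x\in\mathbb R}\Big\{\frac{\alpha_j(\mu_j-x)^2}{2\sigma_j^2}+\sum_{i\text{ good}}\frac{\alpha_i[(x-\mu_i)^+]^2}{2\sigma_i^2}\Big\},\tag{3}$$

where the inner minimum is attained in $[\min_i\mu_i,\mu_j]$. On $[0,\infty)^k$, this function is concave, nondecreasing, and positively homogeneous in $\boldsymbol\alpha$. It is jointly continuous in $(\boldsymbol\alpha,\boldsymbol\mu)$ as long as the set of good systems does not change.

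Let $\mathrm{LDR}^*(\boldsymbol\mu)$ be its maximum over $\Delta^k$, let $\boldsymbol\alpha^{\rm pgs}(\boldsymbol\mu)$ be a maximizer, and let $\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)$ be its value at equal allocation. Keeping only a best system in the sum in (3) shows that

$$\mathrm{LDR}^*(\boldsymbol\mu)\ge\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)\ge r_0:=\frac{\delta^2}{4k\max_i\sigma_i^2}.\tag{4}$$

**Theorem 1** (Glynn and Juneja 2004) Suppose that System 1 is the unique best. The allocation $\boldsymbol\alpha^{\rm pcs}$ that maximizes

$$\min_{j\ne1}\frac{(\mu_j-\mu_1)^2}{2(\sigma_1^2/\alpha_1+\sigma_j^2/\alpha_j)}$$

over the simplex is positive, equalizes the terms in this minimum, and satisfies $(\alpha_1/\sigma_1)^2=\sum_{j\ne1}(\alpha_j/\sigma_j)^2$.

**Remark 1** Suppose that the best system also has the smallest variance. Moving budget to it from another good system cannot decrease (3). Hence some PGS-optimal allocation samples no other good system, and it is given by Theorem 1 applied to the best system and the bad systems.

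We will also use the following consequence of the Cauchy–Schwarz inequality. For $i\ne j$ and $\alpha_i,\alpha_j>0$,

$$\alpha_iK_i(\boldsymbol\lambda,\boldsymbol\mu)+\alpha_jK_j(\boldsymbol\lambda,\boldsymbol\mu)\ge\frac{[(\lambda_i-\lambda_j)-(\mu_i-\mu_j)]^2}{2(\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j)}.\tag{5}$$

### 2.2 Tracking Procedures

Given a budget $n$, a procedure $\pi$ takes $n$ replications sequentially and then selects a system $D_n$. It may randomize and may depend on $n$, $\delta$, and the variances. Let $\boldsymbol N^n$ be its vector of sample sizes. Its *actual rate* at $\boldsymbol\mu\in\mathcal M$ is

$$R^\pi(\boldsymbol\mu):=\liminf_{n\to\infty}-\frac1n\log\mathrm P_{\boldsymbol\mu}(D_n\text{ is bad}).$$

Call $\boldsymbol\lambda$ *nondegenerate* if it has a unique best system $i^*(\boldsymbol\lambda)$ and no mean equals $\min_i\lambda_i+\delta$. These configurations form an open dense set $\Lambda$. For $\varepsilon\in[0,1)$ and $\boldsymbol\lambda\in\mathcal M$, define the compact convex set

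$$E_\varepsilon(\boldsymbol\lambda):=\{\boldsymbol\alpha\in\Delta^k:\mathrm{LDR}(\boldsymbol\alpha;\boldsymbol\lambda)\ge(1-\varepsilon)\mathrm{LDR}^*(\boldsymbol\lambda)\}.$$

If all systems are good, set $E_\varepsilon(\boldsymbol\lambda):=\Delta^k$.

A procedure is **$\varepsilon$-tracking** if, for every $\boldsymbol\lambda\in\Lambda$, the distance from $\boldsymbol N^n/n$ to $E_\varepsilon(\boldsymbol\lambda)$ tends to zero in $\mathrm P_{\boldsymbol\lambda}$-probability. By continuity and compactness, an equivalent requirement is that $\mathrm{LDR}(\boldsymbol N^n/n;\boldsymbol\lambda)\ge(1-\varepsilon)\mathrm{LDR}^*(\boldsymbol\lambda)-o_p(1)$ on $\Lambda\cap\mathcal M$. A procedure is **consistent** if $\mathrm P_{\boldsymbol\lambda}(D_n=i^*(\boldsymbol\lambda))\to1$ for every $\boldsymbol\lambda\in\Lambda$.

A procedure whose ratios converge to $\boldsymbol\alpha^{\rm pgs}$ is $0$-tracking. One whose ratios converge to a mixture with weight $1-\varepsilon$ on $\boldsymbol\alpha^{\rm pgs}$ is $\varepsilon$-tracking. Our impossibility results also cover procedures that estimate the variances, since a procedure need not use their true values.

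**Lemma 2** Let $F$ be an event determined by a run of the procedure, and let $u\ge0$. If $p:=\mathrm P_{\boldsymbol\lambda}(F)>0$ and $\sum_iN_i^nK_i(\boldsymbol\lambda,\boldsymbol\mu)\le u$ on $F$, then

$$\mathrm P_{\boldsymbol\mu}(F)\ge\frac p2\exp\big(-u-2\sqrt{u/p}\big).$$

*Proof.* Let $I_t$ be the $t$th system sampled and $X_t$ its output. The log-likelihood ratio of $\boldsymbol\lambda$ to $\boldsymbol\mu$ is

$$L=\sum_{t\le n}K_{I_t}+\sum_{t\le n}\frac{(\lambda_{I_t}-\mu_{I_t})(X_t-\lambda_{I_t})}{\sigma_{I_t}^2}.$$

Under $\boldsymbol\lambda$, the terms of the second sum are martingale differences with conditional variances $2K_{I_t}$. Let $M$ be that sum restricted to those $t$ for which $\sum_{s\le t}K_{I_s}\le u$. This restriction is predictable, so $\mathrm E_{\boldsymbol\lambda}M^2\le2u$. Chebyshev's inequality gives $\mathrm P_{\boldsymbol\lambda}(M>2\sqrt{u/p})\le p/2$. On $F$ we have $L\le u+M$. The claim follows from $\mathrm P_{\boldsymbol\mu}(F)=\mathrm E_{\boldsymbol\lambda}[\mathbf 1_Fe^{-L}]$. ∎

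**Lemma 3** An $\varepsilon$-tracking procedure that selects the best sample mean is consistent.

*Proof.* Fix $\boldsymbol\lambda\in\Lambda$. By the strong law of large numbers, it suffices to show that each $N_i^n\to\infty$ in probability. Suppose instead that $\mathrm P_{\boldsymbol\lambda}(N_i^n\le m)$ stays bounded away from zero along a subsequence, for some $i$ and $m$. Lower $\lambda_i$ until System $i$ is the only good system, obtaining $\boldsymbol\lambda'\in\Lambda\cap\mathcal M$. By Lemma 2, $\mathrm P_{\boldsymbol\lambda'}(N_i^n\le m)$ also stays bounded away from zero. This contradicts tracking at $\boldsymbol\lambda'$, because $\mathrm{LDR}(\boldsymbol\alpha;\boldsymbol\lambda')=0$ when $\alpha_i=0$. ∎

### 2.3 The Best Attainable Rate

Algorithm 1 turns a target allocation into a procedure. Let $\Lambda_0$ be the set of rational points of $\Lambda$, enumerated in a fixed order. Working with this countable set avoids questions of measurability.

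---

**Algorithm 1** Pilot and Check

1. **Input:** a budget $n$, a target $\boldsymbol w:\Lambda_0\to\Delta^k$, and $\theta\in(0,1]$. Set $m=\lceil\sqrt n\rceil$ and $n'=n-km-2k$.
2. Take $m$ replications from each system. Let $\hat{\boldsymbol\lambda}$ be the first point of $\Lambda_0$ within distance $1/n$ of the vector of sample means.
3. Take $n_i=\lfloor\theta n'w_i(\hat{\boldsymbol\lambda})\rfloor+1$ new replications from each System $i$, and let $Y_i$ be their mean.
4. **If** $\sum_in_i(Y_i-\hat\lambda_i)^2/\sigma_i^2\le n^{3/4}$, take $\lfloor(1-\theta)n'w_i(\hat{\boldsymbol\lambda})\rfloor+1$ more replications from each System $i$ and **return** $i^*(\hat{\boldsymbol\lambda})$.
5. **Otherwise**, take $\lfloor(1-\theta)n'/k\rfloor+1$ new replications from each system and **return** the system with the best mean over these replications.

---

At most $2k$ replications are left over, and they may be assigned arbitrarily. The finitely many budgets with $n'\le0$ are immaterial.

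**Proposition 4** Suppose that $\boldsymbol w(\boldsymbol\lambda)\in E_\varepsilon(\boldsymbol\lambda)$ for all $\boldsymbol\lambda\in\Lambda_0$. Then Algorithm 1 is consistent and $\varepsilon$-tracking. Its actual rate at $\boldsymbol\mu\in\mathcal M$ is at least $\min\{\theta J(\boldsymbol\mu),(1-\theta)\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)\}$, where

$$J(\boldsymbol\mu):=\inf\Big\{\sum_iw_i(\boldsymbol\lambda)K_i(\boldsymbol\lambda,\boldsymbol\mu):\boldsymbol\lambda\in\Lambda_0,\ i^*(\boldsymbol\lambda)\text{ is bad under }\boldsymbol\mu\Big\}.$$

*Proof.* Under $\boldsymbol\lambda\in\Lambda$, we have $\hat{\boldsymbol\lambda}-\boldsymbol\lambda=O_p(n^{-1/4})$, so the statistic in Line 4 is $O_p(\sqrt n)$. With probability tending to one, the check passes, $\hat{\boldsymbol\lambda}$ has the same best system and good systems as $\boldsymbol\lambda$, and $\boldsymbol N^n/n=\boldsymbol w(\hat{\boldsymbol\lambda})+o(1)$. This proves consistency. Tracking follows from the joint continuity of (3).

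Now let the configuration be $\boldsymbol\mu$, and condition on a pilot for which $i^*(\hat{\boldsymbol\lambda})$ is bad. The variables $Z_i=\sqrt{n_i}(Y_i-\mu_i)/\sigma_i$ are independent standard normals. By the triangle inequality, passing the check requires

$$\|\boldsymbol Z\|_2\ge\sqrt{2\theta n'J(\boldsymbol\mu)}-n^{3/8}.$$

This has probability at most $\exp(-n\theta J(\boldsymbol\mu)+o(n))$, uniformly over such pilots. Line 5 is a static equal allocation on new data, so it errs with probability at most $\exp(-n(1-\theta)\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)+o(n))$. ∎

For $\boldsymbol\mu\in\mathcal M$, define

$$U_\varepsilon(\boldsymbol\mu):=\inf_{\substack{\boldsymbol\lambda\in\Lambda:\ i^*(\boldsymbol\lambda)\\ \text{bad under }\boldsymbol\mu}}\ \max_{\boldsymbol\alpha\in E_\varepsilon(\boldsymbol\lambda)}\ \sum_i\alpha_iK_i(\boldsymbol\lambda,\boldsymbol\mu).\tag{6}$$

**Theorem 5** Let $\varepsilon\in[0,1)$.

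(i) For each $\boldsymbol\mu\in\mathcal M$, the maximum of $R^\pi(\boldsymbol\mu)$ over consistent $\varepsilon$-tracking procedures is $U_\varepsilon(\boldsymbol\mu)$.

(ii) We have $\varepsilon\,\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)\le U_\varepsilon(\boldsymbol\mu)\le k\,\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)$.

(iii) A single consistent $\varepsilon$-tracking procedure has $R^\pi(\boldsymbol\mu)\ge U_\varepsilon(\boldsymbol\mu)/(2k)$ for all $\boldsymbol\mu\in\mathcal M$.

The maximizing procedure in (i) is tailored to $\boldsymbol\mu$. Part (iii) shows that this tailoring is worth at most a factor of $2k$.

*Proof.* (i) Fix $\boldsymbol\lambda$ as in (6), let $v$ be the inner maximum, and let $\eta>0$. The event that $D_n=i^*(\boldsymbol\lambda)$ and $\sum_iN_i^nK_i\le n(v+\eta)$ has $\mathrm P_{\boldsymbol\lambda}$-probability tending to one. Lemma 2 gives $R^\pi(\boldsymbol\mu)\le v+\eta$, and hence $R^\pi(\boldsymbol\mu)\le U_\varepsilon(\boldsymbol\mu)$.

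For attainment, let $\boldsymbol w(\boldsymbol\lambda)$ maximize $\sum_i\alpha_iK_i(\boldsymbol\lambda,\boldsymbol\mu)$ over $E_\varepsilon(\boldsymbol\lambda)$. Set $\theta=1$, and change Line 5 to return a fixed system that is good under $\boldsymbol\mu$. The proof of Proposition 4 still applies. Only Line 4 can now err under $\boldsymbol\mu$, so the rate is at least $J(\boldsymbol\mu)\ge U_\varepsilon(\boldsymbol\mu)$.

(ii) The configurations in (6) are dense in the constraint set of (2). The infimum of $\sum_iK_i$ over them is therefore $k\,\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)$. The upper bound follows from $\alpha_i\le1$. The lower bound follows because $E_\varepsilon(\boldsymbol\lambda)$ contains an allocation with all entries at least $\varepsilon/k$. For $\boldsymbol\lambda\in\mathcal M$, take $(1-\varepsilon)\boldsymbol\alpha^{\rm pgs}(\boldsymbol\lambda)+(\varepsilon/k)\mathbf 1$, and otherwise take equal allocation.

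(iii) For each $i$, choose a point of $E_\varepsilon(\boldsymbol\lambda)$ with the largest $i$th entry. Let $\boldsymbol w(\boldsymbol\lambda)$ be the average of these $k$ points. Then $\boldsymbol w(\boldsymbol\lambda)\ge\boldsymbol\alpha/k$ for every $\boldsymbol\alpha\in E_\varepsilon(\boldsymbol\lambda)$, so $J\ge U_\varepsilon/k$. Apply Proposition 4 with $\theta=1/2$ and use (ii). ∎

## 3 WHEN DOES TRACKING FORCE A ZERO RATE?

In this section, we index the systems so that $\mu_1\le\dots\le\mu_k$ and let $\ell<k$ be the number of good systems. By (6), the rate is small if a bad system can be made to look best by altering only systems that then receive zero sampling ratios. Theorem 6 gives two conditions under which this is essentially possible. They correspond to the two bad scenarios described by Kim and Eckman (2024): good systems that are overestimated, and a noisy bad system that is underestimated.

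**Theorem 6** Suppose that either

(A) $\mu_k\ge\mu_{\ell+1}+\delta$; or

(B) there are at least two bad systems, and $\sigma_j>\sigma_1$ for some bad System $j$.

Then there is a finite $C$, depending only on $\boldsymbol\mu$, $\delta$, and the variances, such that $U_\varepsilon(\boldsymbol\mu)\le C\varepsilon$ for all $\varepsilon\in[0,1)$. In particular, every $0$-tracking procedure that selects the best sample mean has actual rate zero at $\boldsymbol\mu$.

Condition (A) does not involve the variances. By Theorem 5(ii), the linear order in $\varepsilon$ is exact.

*Proof.* We first find Systems $i$, $j$, and $q$ such that

- $\sigma_h\ge\sigma_i$ whenever $\mu_h\le\mu_i$;
- $j$ is bad, and either $j=i$ or $\sigma_j>\sigma_i$; and
- $q\ne j$ and $\mu_q\ge\mu_i+\delta$.

Under (A), take $j=\ell+1$ and $q=k$. Let $i$ have the smallest variance among systems with mean at most $\mu_j$, choosing $i=j$ if possible. Under (B), take $j$ as given and let $q$ be another bad system. Let $i$ have the smallest variance among systems with mean $\mu_1$.

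Let $H=\{h\notin\{i,j\}:\mu_h\le\mu_i\}$. Obtain $\boldsymbol\lambda$ from $\boldsymbol\mu$ by setting

$$\lambda_j=\mu_i-\eta,\qquad\lambda_h=\mu_i+\delta/2\quad(h\in H).$$

For all small $\eta>0$, this configuration is nondegenerate and its best system is $j$. Under it, System $q$ is bad and the systems in $H\cup\{i\}$ are good. Put $H'=(H\cup\{j\})\setminus\{i\}$.

We claim that there are $\rho\in(0,1)$ and $c\ge0$, independent of $\eta$, such that

$$\frac{[(x-\lambda_h)^+]^2}{2\sigma_h^2}\le\rho\,\frac{[(x-\lambda_i)^+]^2}{2\sigma_i^2}+c\eta^2\qquad\text{for }h\in H',\ x\le\mu_k.\tag{7}$$

For $h\in H$, this follows from $\sigma_h\ge\sigma_i$, $\lambda_i\le\mu_i$, and

$$(x-\mu_i-\delta/2)^+\le\Big(1-\frac{\delta}{2(\mu_k-\mu_i)}\Big)(x-\mu_i)^+.$$

For $h=j\ne i$, choose $\tau>0$ with $(1+\tau)\sigma_i^2<\sigma_j^2$. Then apply $(u+\eta)^2\le(1+\tau)u^2+(1+1/\tau)\eta^2$ with $u=(x-\mu_i)^+$.

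Take $\boldsymbol\alpha\in E_\varepsilon(\boldsymbol\lambda)$ and let $y=\sum_{h\in H'}\alpha_h$. Form $\boldsymbol\alpha'$ by setting the entries in $H'$ to zero and adding $\rho y$ to entry $i$. Its entries sum to $1-(1-\rho)y$. By (3), (7), and homogeneity,

$$(1-\varepsilon)\mathrm{LDR}^*(\boldsymbol\lambda)\le\mathrm{LDR}(\boldsymbol\alpha';\boldsymbol\lambda)+c\eta^2y\le[1-(1-\rho)y]\,\mathrm{LDR}^*(\boldsymbol\lambda)+c\eta^2y.$$

Once $c\eta^2\le(1-\rho)r_0/2$, inequality (4) yields $y\le2\varepsilon/(1-\rho)$. Hence

$$\sum_h\alpha_hK_h(\boldsymbol\lambda,\boldsymbol\mu)\le\frac{2\varepsilon}{1-\rho}\max_hK_h(\boldsymbol\lambda,\boldsymbol\mu)+\frac{\eta^2}{2\sigma_i^2}.$$

Letting $\eta\downarrow0$ proves the bound. The last assertion follows from Lemma 3 and Theorem 5(i). ∎

The next result shows that (A) cannot be weakened without restricting the variances.

**Proposition 7** Suppose that every bad system has variance $\min_i\sigma_i^2$ and that $\gamma:=\delta-(\mu_k-\mu_{\ell+1})>0$. Then $U_0(\boldsymbol\mu)\ge(\gamma/\delta)^2r_0$.

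*Proof.* Take $\boldsymbol\lambda$ as in (6) and let $j=i^*(\boldsymbol\lambda)$. If $\boldsymbol\lambda\notin\mathcal M$, equal allocation shows that the inner maximum is at least $\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)\ge r_0$.

Otherwise, let $\boldsymbol\alpha$ be the optimal allocation of Remark 1, and let $q$ be bad under $\boldsymbol\lambda$. Write $B=\lambda_q-\lambda_j>\delta$ and $v=\sigma_j^2/\alpha_j+\sigma_q^2/\alpha_q$, so that $B^2/(2v)=\mathrm{LDR}^*(\boldsymbol\lambda)\ge r_0$. Since $j$ is bad under $\boldsymbol\mu$, we have $\mu_q-\mu_j\le\delta-\gamma$. By (5),

$$\alpha_jK_j+\alpha_qK_q\ge\frac{(B-\delta+\gamma)^2}{2v}\ge\frac{\gamma^2}{\delta^2}\cdot\frac{B^2}{2v}\ge\frac{\gamma^2}{\delta^2}\,r_0.\qquad∎$$

Theorems 5 and 6 and Proposition 7 together settle the common-variance case.

**Corollary 8** Suppose that the variances are equal. Some consistent $0$-tracking procedure has a positive actual rate at $\boldsymbol\mu$ if and only if $\mu_k<\mu_{\ell+1}+\delta$. One procedure works for all such $\boldsymbol\mu$.

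**Remark 2** Kim and Eckman (2024) test two configurations with $k=10$, $\delta=1$, and means $(1,1.5,2.5,\dots,2.5)$. The first has standard deviations $(3,2,6,\dots,6)$, so (B) holds and $U_0=0$. The second has standard deviations $(8,4,3,\dots,3)$, so $U_0\ge1/2560$. Their plug-in algorithm did poorly on the first and comparatively well on the second. This agrees with our classification, although we do not analyze that algorithm.

## 4 THE WORST-CASE COST OF TRACKING

We now assume a common variance $\sigma^2$ and place no restriction on the selection rule. Define

$$W_k(\varepsilon):=\frac{\sigma^2}{\delta^2}\ \sup_{\pi\ \varepsilon\text{-tracking}}\ \inf_{\boldsymbol\mu\in\mathcal M}R^\pi(\boldsymbol\mu).$$

**Theorem 9** Let $k\ge3$, let $\varepsilon\in(0,1)$, and let $\kappa_k$ be given by (1). Then

(i) $W_k(\varepsilon)\le\kappa_k\varepsilon$;

(ii) $W_k(\varepsilon)\ge\kappa_k\varepsilon(1-23k\varepsilon)$; and

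(iii) $W_k(\varepsilon)\ge\dfrac{\varepsilon}{2(1+2/s)(k+s^2)}$ for each $s\in\{2,\dots,k\}$.

Consequently, $W_k(\varepsilon)=\kappa_k\varepsilon\,[1-O(\min\{k\varepsilon,k^{-1/3}\})]$, with an absolute implied constant.

To deduce the last assertion, take $s=\lceil k^{1/3}\rceil$. For large $k$, the choice $b=s^2$ in (1) gives $\kappa_k\le(1+2/s)/[2(k-1-s^2)]$, so (iii) is within a factor $1-O(k^{-1/3})$ of (i). Since $\kappa_k\ge1/(2k)$, this also shows that $2k\kappa_k\to1$.

The choice $b=1$ gives $\kappa_k\le1/(k-2)\le3/k$. A value $b\ge2$ does better exactly when $k-2>2(1+\sqrt b)^2$. Thus $\kappa_k=1/(k-2)$ for $k\le13$.

For comparison, equal allocation guarantees the rate $\delta^2/(4k\sigma^2)$. By (i), a tracking procedure needs $\varepsilon\ge1/(4k\kappa_k)$ merely to match this guarantee. With ten systems, it must give up a fifth of the optimal static rate. As $k\to\infty$, it must give up half.

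In the proof, we measure means in units of $\delta$. Every divergence and rate then carries the factor $\delta^2/\sigma^2$, which we suppress by writing $\delta=\sigma=1$.

### 4.1 A Hard Configuration

*Proof of Theorem 9(i).* Fix $b\in\{1,\dots,k-2\}$ and $B>1$, and set

$$z=k-1-b,\qquad x=\frac B{1+\sqrt b},\qquad d=\frac x{1+x},\qquad g=1-\Big(1-\frac dx\Big)^2=\frac{(1+d)^2}{1+2x}.$$

Let $\boldsymbol\lambda$ have System 1 at mean $0$, $z$ *middle* systems at mean $d$, and $b$ bad systems at mean $B$. Then $\boldsymbol\lambda\in\Lambda\cap\mathcal M$.

Let $y$ be the total ratio of the middle systems under $\boldsymbol\alpha\in\Delta^k$. Evaluate (3) at the above $x$ and average over the bad systems. Because $(B-x)^2=bx^2$,

$$\mathrm{LDR}(\boldsymbol\alpha;\boldsymbol\lambda)\le\tfrac12\big[\alpha_1x^2+y(x-d)^2+(1-\alpha_1-y)x^2\big]=\tfrac12x^2(1-gy).$$

The value $x^2/2$ is attained by giving $1/(1+\sqrt b)$ to System 1 and splitting the rest equally among the bad systems. Hence $y\le\varepsilon/g$ throughout $E_\varepsilon(\boldsymbol\lambda)$.

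Fix an $\varepsilon$-tracking procedure and $\eta>0$. With $\mathrm P_{\boldsymbol\lambda}$-probability tending to one, some middle System $h$ has $N_h^n\le n(\varepsilon/(gz)+\eta)$. Split each of these $z$ events according to whether $D_n=h$. One of the resulting $2z$ events has probability at least $1/(4z)$ for infinitely many $n$.

Obtain $\boldsymbol\mu$ from $\boldsymbol\lambda$ by changing only the mean of the corresponding System $h$. If the event specifies $D_n\ne h$, set $\mu_h=-1-\eta$, which makes every other system bad. If it specifies $D_n=h$, set $\mu_h=1+\eta$, which makes $h$ bad. In both cases the event is an error under $\boldsymbol\mu$, and $|\lambda_h-\mu_h|\le1+d+\eta$. By Lemma 2,

$$R^\pi(\boldsymbol\mu)\le\Big(\frac\varepsilon{gz}+\eta\Big)\frac{(1+d+\eta)^2}2.$$

Letting $\eta\downarrow0$ gives $W_k(\varepsilon)\le\varepsilon(1+2x)/(2z)$. Finally, let $B\downarrow1$ and minimize over $b$. ∎

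### 4.2 Attaining the Bound for Small $\varepsilon$

We must show that no configuration is harder than those above, to first order in $\varepsilon$. We give each unsampled good system a small ratio and recover part of its cost from the bad systems, since sampling it also helps to rule them out. The quantity in (8) is the one that governs fixed-confidence good selection (Garivier and Kaufmann 2021).

**Lemma 10** Let $0<\varepsilon\le1/(23k)$. For every $\boldsymbol\lambda\in\Lambda$, there is a positive $\boldsymbol\alpha\in E_\varepsilon(\boldsymbol\lambda)$ such that, with $i^*=i^*(\boldsymbol\lambda)$,

$$\min_{i\ne i^*}\frac{(1+\lambda_i-\lambda_{i^*})^2}{2(1/\alpha_i+1/\alpha_{i^*})}\ge\kappa_k\varepsilon(1-19k\varepsilon).\tag{8}$$

*Proof.* Note that $\kappa_k\varepsilon\le\varepsilon\le1/(23k)$. If all systems are good, equal allocation makes the left side at least $1/(4k)$, which suffices.

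Otherwise, relabel and translate so that $i^*=1$ and $\lambda_1=0$. Let the other $z\ge0$ good systems have means $d_i\in(0,1)$, and let the $b=k-1-z$ bad systems have means $B_j>1$. Below, $i$ ranges over the former and $j$ over the latter.

*Step 1: The optimal allocation.* By Remark 1, an optimal allocation gives $a$ to System 1, $at_j$ to bad System $j$, and nothing to the rest, where $t_j>0$ and $\sum_jt_j^2=1$. Thus $1/a=1+\sum_jt_j\le1+\sqrt b\le\sqrt{2k}$. Put $r=2\,\mathrm{LDR}^*(\boldsymbol\lambda)$ and $x_j=B_jt_j/(1+t_j)$, so that $B_j-x_j=x_j/t_j$. Since the pairwise rates are equal,

$$ax^2+at_j(B_j-x)^2=r+a(1+t_j)(x-x_j)^2,\qquad r=ax_j^2(1+1/t_j).\tag{9}$$

*Step 2: The perturbation.* Set $\xi=\varepsilon(1-16k\varepsilon)$ and

$$y_i=\frac{2\kappa_k\xi}{(1+d_i)^2},\qquad Y=\sum_iy_i,\qquad c_j=t_j^2\sum_iy_i\big[(1-d_i/x_j)^+\big]^2.$$

By (1), or trivially if $z=0$,

$$2\kappa_kz\le\frac{\sqrt b+3}{\sqrt b+1}\le2.\tag{10}$$

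Hence $Y\le2\xi\le a/2$ and $c_j\le Yt_j^2\le at_j/2$. Define $\beta_1=a$, $\beta_i=y_i$, and $\beta_j=at_j-c_j$. Let $T$ be the sum of these entries, and set $\boldsymbol\alpha=\boldsymbol\beta/T$.

*Step 3: Its cost.* For $x>0$ and $d\ge0$,

$$1-\big[(1-d/x)^+\big]^2\le\frac{(1+d)^2}{1+2x}.$$

For $d\le x$, this rearranges to $(x-d(1+x))^2\ge0$. For $d\ge x$, it follows from $(1+d)^2\ge1+2x$. Using also $x_j\ge t_j/(1+t_j)$, we obtain

$$T-1=\sum_iy_i\sum_jt_j^2\Big(1-\big[(1-d_i/x_j)^+\big]^2\Big)\le2\kappa_k\xi z\sum_j\frac{t_j^2}{1+2x_j}\le2\kappa_k\xi z\sum_j\psi(t_j^2),$$

where $\psi(p)=p(1+\sqrt p)/(1+3\sqrt p)$. The derivative

$$\psi'(p)=\tfrac13\big[1+(1+3\sqrt p)^{-1}+(1+3\sqrt p)^{-2}\big]$$

is decreasing. Jensen's inequality therefore gives $\sum_j\psi(t_j^2)\le b\,\psi(1/b)=(\sqrt b+1)/(\sqrt b+3)$. By (10), $T\le1+\xi$.

*Step 4: Its static rate.* Fix $j$, write $x=x_j+u$, and let $P_j=\sum_iy_i(x_j-d_i)^+\le Yx_j$. Convexity gives

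$$\sum_iy_i[(x-d_i)^+]^2\ge c_j(B_j-x_j)^2+2P_ju.$$

Combining this with (9), we find that twice the inner objective in (3), evaluated at $\boldsymbol\beta$, is at least

$$r+(a+\beta_j)u^2+2u\,[P_j+c_j(B_j-x_j)].$$

The bracket lies between $0$ and $Yx_j(1+t_j)$. The expression is therefore at least

$$r-\frac{Y^2x_j^2(1+t_j)^2}a=r\Big(1-\frac{Y^2}{a^2}\,t_j(1+t_j)\Big)\ge r(1-16k\xi^2).$$

It follows that

$$\frac{\mathrm{LDR}(\boldsymbol\alpha;\boldsymbol\lambda)}{\mathrm{LDR}^*(\boldsymbol\lambda)}\ge\frac{1-16k\xi^2}{1+\xi}\ge1-\xi-16k\xi^2\ge1-\varepsilon.$$

*Step 5: Verification of (8).* The term for a good System $i$ equals

$$\frac{\kappa_k\xi}{T(1+y_i/a)}\ge\frac{\kappa_k\xi}{(1+\xi)(1+2k\xi)}\ge\kappa_k\xi(1-3k\xi)\ge\kappa_k\varepsilon(1-19k\varepsilon).$$

Since $\beta_j\ge at_j/2$, the term for a bad System $j$ is at least $\mathrm{LDR}^*(\boldsymbol\lambda)/(2T)\ge1/(16k)\ge\kappa_k\varepsilon$. ∎

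*Proof of Theorem 9(ii).* We may assume that $\varepsilon\le1/(23k)$. Run Algorithm 1 with the target from Lemma 10 and $\theta=1-12\varepsilon$. If $i^*=i^*(\boldsymbol\lambda)$ is bad under $\boldsymbol\mu$, then $\mu_{i^*}-\mu_i>1$ for some $i$. By (5) and (8), $J(\boldsymbol\mu)\ge\kappa_k\varepsilon(1-19k\varepsilon)$. Since $12\le4k$, this gives $\theta J(\boldsymbol\mu)\ge\kappa_k\varepsilon(1-23k\varepsilon)$. By (4), we also have $(1-\theta)\mathrm{LDR}^{\rm eq}(\boldsymbol\mu)\ge3\varepsilon/k\ge\kappa_k\varepsilon$. Proposition 4 completes the proof. ∎

### 4.3 Attaining the Bound for Many Systems

Hassidim et al. (2020) show, in a different asymptotic regime, that good selection among many systems need cost no more than estimating each mean separately to within $\delta$. A two-stage procedure gives the version of this fact that we need.

*Proof of Theorem 9(iii).* Spend $\lceil(1-\varepsilon)n\rceil$ replications on a $0$-tracking version of Algorithm 1 and ignore its selection. By monotonicity and homogeneity of (3), the overall procedure is $\varepsilon$-tracking however the rest of the budget is spent.

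Let $m=\lfloor\varepsilon n/(k+s^2)\rfloor$. Take $m$ new replications from each system, with means $X_i$, and keep the set $S$ of the $s$ systems that look best. Take $sm$ further replications from each of these, with means $Y_i$, and select the system $j$ with the smallest $Y_j$. For the analysis, regard $Y_i$ as defined for every system. Write $\bar X_S$ and $\bar Y_S$ for averages over $S$.

Let System 1 be a best system, and suppose that $j$ is bad. If $1\in S$, then $Y_1-Y_j\ge0$. If $1\notin S$, then

$$(X_1-\bar X_S)+(\bar Y_S-Y_j)\ge0.$$

For fixed $S$ and $j$, the relevant statistic is normal with mean $\mu_1-\mu_j<-1$. Its variance is $2/(sm)$ in the first case and $(1+1/s)/m+(1-1/s)/(sm)$ in the second. Both are at most $(1+2/s)/m$. A union bound shows that the error probability is at most $s\binom ks\exp(-m/[2(1+2/s)])$, which gives the stated rate. ∎

This procedure discards all the data that it collects while tracking, yet it is asymptotically optimal as $k\to\infty$. To first order, that part of the budget contributes nothing to the best worst-case rate.

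### 4.4 Mixing with the PCS-Optimal Allocation

The allocation mixed with $\boldsymbol\alpha^{\rm pgs}$ matters. The mixture proposed by Kim and Eckman (2024) inherits the sensitivity to ties that Li and Wan (2026) identify for $\boldsymbol\alpha^{\rm pcs}$.

**Proposition 11** Let $k\ge4$ and $\varepsilon\in(0,1)$, and let the variances be equal. Suppose that a procedure selects the best sample mean and that its ratios converge in probability to $(1-\varepsilon)\boldsymbol\alpha^{\rm pgs}+\varepsilon\boldsymbol\alpha^{\rm pcs}$ on $\Lambda\cap\mathcal M$. Then its actual rate is zero at $\boldsymbol\mu=(0,2\delta,2\delta,4\delta,\dots,4\delta)$.

*Proof.* Again write $\delta=\sigma=1$. The procedure is consistent by Lemma 3. For small $\eta>0$, let $\boldsymbol\lambda=(5/2,\,2-\eta,\,2,\,4,\dots,4)$, whose best system is bad under $\boldsymbol\mu$.

For $x\le4$, we have $(x-\lambda_1)^+\le\frac34(x-\lambda_2)^+$. The transfer argument in the proof of Theorem 6 then gives $\alpha_1^{\rm pgs}(\boldsymbol\lambda)=0$. For $\boldsymbol\alpha=\boldsymbol\alpha^{\rm pcs}(\boldsymbol\lambda)$, Theorem 1 gives

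$$\frac{\alpha_1\alpha_2}4\le\frac{(1/2+\eta)^2}{1/\alpha_1+1/\alpha_2}=\frac{\eta^2}{1/\alpha_2+1/\alpha_3}\le\eta^2\alpha_2,$$

so $\alpha_1\le4\eta^2$. The limit of $\sum_iN_i^nK_i(\boldsymbol\lambda,\boldsymbol\mu)/n$ under $\boldsymbol\lambda$ is therefore $O(\eta^2)$. Apply Lemma 2 as in Theorem 5(i), and let $\eta\downarrow0$. ∎

## 5 CONCLUSION

This paper shows that, for normal systems with known variances, approaching the PGS-optimal allocation can conflict with the goal for which it was derived. When two bad systems differ by at least the tolerance, a consistent procedure's actual rate is at most proportional to the fraction of the static rate that it gives up. With a common variance, the worst-case constant of proportionality is $\kappa_k\delta^2/\sigma^2$ as $\varepsilon\to0$ or $k\to\infty$, and no selection rule improves it.

Some questions remain. Our bounds do not determine $W_k(\varepsilon)$ when both $k$ and $\varepsilon$ are fixed. For unequal variances, Theorem 6 and Proposition 7 leave some configurations unclassified, apart from the variational formula (6). Finally, our procedures use the budget and the variances in advance and do not select by overall sample mean. It would be useful to know whether a fully sequential procedure that follows the target of Lemma 10 attains the same constant.
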